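# How Far Is a Climbing Energy from a Separable One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *rule* of an energy sends each hierarchy of partitions of an $n$-point set to the cut returned by Guigues' algorithm. We show that the rule of a $h$-increasing energy, or of a member of a climbing family, takes $n^{n/2+o(n)}$ bits to specify, against $2^{n+o(n)}$ for the energies composed by sum or by supremum. Strictly $h$-increasing energies need at least $n^{n/3-o(n)}$ bits. On any three hierarchies, however, a $h$-increasing energy acts as a separable one. Moreover, an affine family that is $h$-increasing at every positive scale is separable on the partitions of the space, provided that its two terms are antagonistic and non-degenerate.

## 1 Introduction

This note continues the study of J. Serra and B. R. Kiran [1]. L. Guigues had shown how to minimize a separable energy over the cuts of a hierarchy, and how to obtain nested minima from an affine family of such energies [2]. In [1], separability and affinity give way to axioms of increasingness, which define the *climbing* energies. Later work added ways of generating these energies [3], and replaced hierarchies by braids [4]. Two questions about the axioms themselves seem not to have been asked:

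1. How many different ways of choosing cuts do they allow, compared with the separable energies?
2. Under which circumstances do they allow nothing new?

The closest earlier results concern orders on subsets. Kraft, Pratt and Seidenberg found an order that is compatible with disjoint unions but is not additive [5] (see also [6]). Edelman, Gvozdeva and Slinko found such an order with an initial segment that no additive weights can define [7]. The distinction matters here, because Guigues' algorithm only compares a partition with the single class that covers it, and so sees only initial segments.

Our main result, Theorem 8, answers the first question. The logarithm of the number of behaviours is the square root of the Bell number $B_n$, up to a factor $2^{O(n)}$. Hence the compositions by sum and by supremum account for a vanishing part of what the axioms permit. The proof, in Section 5, uses a characterization given in Section 3. Section 6 treats strictly $h$-increasing energies, for which we locate the exponent between $1/3$ and $1/2$. The second question is the subject of Section 4, on small numbers of hierarchies, and of Section 7, on affine families.

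## 2 Hierarchies and energies (reminder)

The space $E$ has $n\ge2$ points. We write $\mathcal D_0(U)$ for the set of partitions of $U\subseteq E$, and $\mathcal D(E)$ for the set of all partial partitions, the empty one included. The symbol $\sqcup$ concatenates partial partitions with disjoint supports. We have $|\mathcal D_0(E)|=B_n=n^{n-o(n)}$ and $|\mathcal D(E)|=B_{n+1}$.

A hierarchy $H$ is identified with its set of nodes. These are non-empty subsets of $E$, pairwise nested or disjoint, and they include $E$ and the singletons. The nodes inside a node $S$ form the sub-hierarchy $H(S)$. A *cut* of $H(S)$ is a partition of $S$ into nodes. For a partition $\pi\neq\{E\}$ of $E$, let $H_\pi$ be the hierarchy formed by the singletons, the classes of $\pi$, and $E$.

An energy is a map $\omega:\mathcal D(E)\to\mathbb R$. Negative values are harmless, since adding a multiple of the size of the support changes no comparison between cuts. The energy is *separable* (resp. *$\vee$-composed*) when $\omega(\pi)$ is the sum (resp. the maximum) of values attached to the classes of $\pi$.

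**Definition 1.** An energy is *$h$-increasing* when, for $\pi_1,\pi_2$ with the same support and $\pi_0$ disjoint from them,
$$\omega(\pi_1)\le\omega(\pi_2)\ \Rightarrow\ \omega(\pi_1\sqcup\pi_0)\le\omega(\pi_2\sqcup\pi_0).\tag{1}$$
It is *strictly $h$-increasing* when (1) is an equivalence. A sequence $\omega^1,\dots,\omega^q$ is *climbing* when

- each $\omega^j$ is $h$-increasing;
- each $\omega^j$ has a single minimum cut in every $H(S)$, for every hierarchy $H$;
- for $j\le k$ and $\pi\in\mathcal D_0(S)$, the inequality $\omega^j(\{S\})\le\omega^j(\pi)$ implies $\omega^k(\{S\})\le\omega^k(\pi)$.

Guigues' algorithm gives each node $S$ a *temporary cut*, working upwards from the singletons. Let $\sigma$ be the concatenation of the temporary cuts of the sons of $S$. The temporary cut of $S$ is $\sigma$ if $\omega(\sigma)<\omega(\{S\})$, and $\{S\}$ otherwise. The algorithm returns the temporary cut of $E$. When $\omega$ is $h$-increasing, $\sigma$ has least energy among the cuts of $H(S)$ other than $\{S\}$, so every temporary cut is a minimum cut [1, Theorem 4].

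## 3 The rule of an energy

### 3.1 Rules and capacity

**Definition 2.** The *rule* of an energy maps each hierarchy on $E$ to the cut returned by the algorithm. The *capacity* of a family of energies is the binary logarithm of the number of its rules. For climbing energies, we count the rules of the individual terms $\omega^j$.

The rule of $\omega$ depends only on its *split set*
$$D(\omega)=\{\pi\in\mathcal D_0(S):\ \varnothing\ne S\subseteq E,\ \ \omega(\pi)<\omega(\{S\})\}.$$

We shall twice use a standard consequence of Sauer's lemma. For $M$ linear forms $\ell_i$ on $\mathbb R^N$, the set $\{i:\ell_i(x)<0\}$ takes at most $(M+1)^N$ values as $x$ varies.

**Proposition 3.** *The separable energies have capacity $2^{n+o(n)}$, and so do the $\vee$-composed ones. The family of all energies has capacity $n^{n+o(n)}$.*

**Proof.** By the bound just quoted, separable energies have at most $(B_{n+1}+1)^{2^n}$ split sets. The split set of a $\vee$-composed energy depends only on the ordering of the values of the classes, which leaves at most $(2^n)^{2^n}$ cases. Conversely, give the value $0$ to the singletons, $2$ to $E$, and $\pm1$ to each other set $S$. Under either law, the sign of $S$ is read off the hierarchy whose only intermediate node is $S$. This gives $2^n-n-2$ bits.

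The capacity of all energies is at most $B_{n+1}$. It is at least $B_n-1$: put $\omega(\pi)=\pm1$ on the partitions $\pi\ne\{E\}$ of $E$ and $\omega=0$ elsewhere, and read the sign off $H_\pi$. ∎

### 3.2 Split sets of the $h$-increasing energies

**Theorem 4.** *A set $D$ of non-empty partial partitions is the split set of a $h$-increasing energy if and only if the following three conditions hold.*

*(a) No member of $D$ has a single class.*

*(b) If $\pi\notin D$ has support $S\neq\varnothing$ and $\pi\sqcup\sigma\in D$, then $\{S\}\sqcup\sigma\in D$.*

*(c) If $\rho,\rho'$ have the same support, and both $\rho\sqcup\sigma$ and $\rho'\sqcup\sigma'$ are in $D$, then $\rho\sqcup\sigma'$ or $\rho'\sqcup\sigma$ is in $D$.*

**Proof.** Let $D=D(\omega)$ with $\omega$ $h$-increasing. Condition (a) is clear. Condition (b) follows by applying (1) to $\omega(\{S\})\le\omega(\pi)$. In (c) we may assume $\omega(\rho)\le\omega(\rho')$. Then $\omega(\rho\sqcup\sigma')\le\omega(\rho'\sqcup\sigma')$, so $\rho\sqcup\sigma'\in D$.

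Conversely, put
$$\Gamma(\rho)=\{\sigma\text{ disjoint from }\rho:\ \rho\sqcup\sigma\in D\},\qquad \omega_D(\rho)=-|\Gamma(\rho)|.\tag{2}$$
By (c), the sets $\Gamma(\rho)$ for $\rho$ of a given support form a chain. Therefore $\omega_D(\rho)\le\omega_D(\rho')$ is equivalent to $\Gamma(\rho)\supseteq\Gamma(\rho')$. Since $\sigma\in\Gamma(\rho\sqcup\tau)$ means $\tau\sqcup\sigma\in\Gamma(\rho)$, this inclusion passes to $\rho\sqcup\tau$ and $\rho'\sqcup\tau$. Thus (c) alone makes $\omega_D$ $h$-increasing.

Let $\pi$ have support $S\neq\varnothing$. If $\pi\in D$, then by (a) the empty partition lies in $\Gamma(\pi)$ but not in $\Gamma(\{S\})$, whence $\omega_D(\pi)<\omega_D(\{S\})$. If $\pi\notin D$, then (b) gives $\Gamma(\pi)\subseteq\Gamma(\{S\})$. Hence $D(\omega_D)=D$. ∎

Condition (c) is the analogue for partitions of complete monotonicity in threshold logic [8]. The ordering by $\Gamma$ corresponds to the desirability of coalitions in simple games [9].

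### 3.3 Modifying an energy

Contrary to a statement in [1, Section 3.5], $h$-increasingness is not preserved by addition. In fact *every* energy is the sum of two $h$-increasing ones. Let $g$ be the separable energy that gives distinct powers of $2$ to the subsets of $E$, so that $g$ is injective on $\mathcal D(E)$. For large $K$, the energy $\omega+Kg$ induces the same order as $g$, and $\omega=(\omega+Kg)+(-Kg)$.

The following two operations are safe.

- **(i)** If $c$ is separable with integer values, and $w$ is $h$-increasing with values in $[-\frac12,0]$, then $c+w$ is $h$-increasing. Indeed, either $c$ decides both comparisons in (1), or it cancels from both.
- **(ii)** The value $\omega(\{E\})$ can be changed without affecting $h$-increasingness, strict or not. Indeed, $\{E\}$ occurs in (1) only when $\pi_0$ or $\pi_1$ is empty.

## 4 A few hierarchies

### 4.1 Three hierarchies

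**Theorem 5.** *Let $\omega$ be $h$-increasing, and let $H_1,H_2,H_3$ be hierarchies on $E$. There is a separable energy whose single minimum cut in each $H_i$ is the cut returned for $\omega$.*

**Proof.** Call a node *shared* if it belongs to at least two of the $H_i$. Any two shared nodes lie in a common $H_i$, so the shared nodes form a hierarchy $G$. For $S\in G$, let $\pi_i(S)$ be the concatenation of the temporary cuts, in $H_i$, of the maximal nodes of $H_i\cap G$ contained in $S$.

Say that a separable energy $a$ is *faithful at $S$* if, for each $i$ and each $T\in H_i\cap G$ with $T\subseteq S$, its single minimum cut in $H_i(T)$ is $\pi_i(T)$. Let $K(S)\subseteq\mathbb R^3$ be the set of vectors $(a(\pi_i(S)))_i$ given by these energies. It is a convex cone, invariant under the addition of constant vectors. We must show that $K(E)\ne\varnothing$.

Say that such a cone *follows* a triple $(\tau_i)$ of partitions of $S$ if it is non-empty and its closure contains $-\mathbf 1_J$ for every set
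$$J=\{i:\omega(\tau_i)<\theta\},\qquad\theta\in\mathbb R.$$
In that case, by approximating the sum of these vectors, we find $v$ in the cone with
$$\omega(\tau_i)<\omega(\tau_j)\ \Rightarrow\ v_i<v_j.\tag{3}$$
We prove by induction that $K(S)$ follows $(\pi_i(S))$. This is clear for singletons. Otherwise, let $T_1,\dots,T_r$ be the sons of $S$ in $G$.

*1/ Concatenation.* Put $\sigma_i=\bigsqcup_u\pi_i(T_u)$. Faithfulness at $T_u$ involves only subsets of $T_u$. So the energies faithful at all the $T_u$ give, on $(\sigma_i)$, the cone $K'=\sum_uK(T_u)$.

If $\omega(\sigma_i)<\omega(\sigma_j)$, then by (1) some $u$ satisfies $\omega(\pi_i(T_u))<\omega(\pi_j(T_u))$. The closure of $K'$ therefore contains some $-\mathbf 1_I$ with $i\in I$ and $j\notin I$. Up to symmetry there are two non-trivial sets $J$.

- For $J=\{1\}$, use the pairs $(1,2)$ and $(1,3)$. We obtain either $I=J$, or both $\{1,3\}$ and $\{1,2\}$, whose indicators add up to $\mathbf 1_J$ plus a constant.
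- For $J=\{1,2\}$, use $(1,3)$ and $(2,3)$. We obtain either $I=J$, or both $\{1\}$ and $\{2\}$.

Hence $K'$ follows $(\sigma_i)$.

*2/ Unshared nodes.* If $S\notin H_i$, put $\sigma_i'=\sigma_i$. If $S\in H_i$, let $\sigma'_i$ be the concatenation of the temporary cuts of the sons of $S$ in $H_i$, so that $\omega(\sigma_i')\le\omega(\sigma_i)$.

In the latter case, consider the unshared nodes of $H_i$ whose smallest ancestor in $H_i\cap G$ is $S$. Their energies are still unconstrained, and $\sigma'_i$ comes from $\sigma_i$ by merging the classes inside some disjoint nodes $P$ among them. Give each $P$ the energy of the classes it replaces, minus an arbitrary positive amount. Give the others a very large energy. Then $\sigma'_i$ is the single minimum among the cuts of $H_i(S)$ other than $\{S\}$.

The resulting cone $K''$ is obtained from $K'$ by freely decreasing each coordinate $i$ with $\sigma_i'\ne\sigma_i$. Each set $J$ can only gain such indices, so $K''$ follows $(\sigma_i')$.

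*3/ The node $S$.* Among the $i$ with $S\in H_i$, let $L$ be the set of those with $\omega(\sigma'_i)<\omega(\{S\})$, and $W$ the set of the others. Choose $v\in K''$ and $s=a(\{S\})$ such that
$$v_i<s\quad(i\in L),\qquad s<v_i\quad(i\in W).\tag{4}$$
Such pairs exist by (3). Each gives an energy faithful at $S$, whose vector is $v$ with the coordinates in $W$ replaced by $s$.

Any pair $(v,s)$ with $v$ in the closure of $K''$ that satisfies (4) weakly is a limit of solutions: add a small multiple of one solution, then approximate. Given $\theta$, take $v=-\mathbf 1_{\{i:\,\omega(\sigma'_i)<\theta\}}$, with $s=-1$ if $\omega(\{S\})<\theta$ and $s=0$ otherwise. This pair satisfies (4) weakly, and its vector is $-\mathbf 1_{\{i:\,\omega(\pi_i(S))<\theta\}}$. Thus $K(S)$ follows $(\pi_i(S))$. ∎

### 4.2 A pedagogical example with four hierarchies

Theorem 5 fails for four hierarchies. Let $E$ consist of four disjoint pairs $P_t$, indexed modulo $4$, and put $Q_t=P_t\cup P_{t+1}$. Let $a_t$ be the separable energy with the values $-3,-2,-1$ on $P_t,Q_t,P_{t+1}$, and $0$ on all other sets.

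If the support of $\pi$ lies in some $Q_t$, put $\omega(\pi)=a_t(\pi)$ for the first such $t$. Put $\omega=0$ elsewhere, except that $\omega(\{E\})=1$. A non-empty support contained in two of the $Q_t$ lies in one pair, where the two $a_t$ induce the same order. Hence $\omega$ is $h$-increasing.

For parities $u,v\in\{0,1\}$, let $H_{uv}$ have as intermediate nodes the $P_t$ of parity $u$ and the $Q_t$ of parity $v$. On $H_{uu}$ the algorithm returns the partition $\pi_u$ made of the two pairs of parity $u$ and four singletons. On $H_{uv}$ with $u\neq v$, it returns the partition $\kappa_v$ into the two $Q_t$ of parity $v$. A separable energy $a$ with the same four outputs would satisfy
$$a(\pi_0)<a(\kappa_0)\le a(\pi_1)<a(\kappa_1)\le a(\pi_0),$$
which is impossible.

This energy has several minimum cuts, as $\vee$-composed energies often do. Those constructed below have only one.

## 5 Capacity of the climbing energies

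Put $\beta=B_{\lfloor n/2\rfloor}$. Concatenating partitions of two disjoint halves of $E$ shows that $\beta\le\sqrt{B_n}$.

### 5.1 Upper bound

**Proposition 6.** *The $h$-increasing energies have at most $(\beta+1)^{2\beta\cdot4^n}$ split sets.*

**Proof.** List the classes of a non-empty partial partition, and let $T$ be the first class at which the cumulated size exceeds half of the support. The partition is then $\rho\sqcup\{T\}\sqcup\sigma$, where the supports $U$ of $\rho$ and $V$ of $\sigma$ have at most $n/2$ points each. There are at most $4^n$ triples $(U,T,V)$.

Fix one triple, and sort $\mathcal D_0(U)$ by increasing energy. There are at most $\beta^\beta$ possible lists. By (1), for each $\sigma\in\mathcal D_0(V)$, the $\rho$ with $\rho\sqcup\{T\}\sqcup\sigma\in D(\omega)$ form an initial segment of the list. The lengths of these segments can be chosen in at most $(\beta+1)^\beta$ ways. These data, over all triples, determine $D(\omega)$. ∎

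### 5.2 Lower bound

Call two partitions of $E$ *neighbours* if the classes they do not have in common cover at most $n/2$ points. The next result gives many hierarchies on which the scale where $E$ becomes the minimum cut can be prescribed independently.

**Proposition 7.** *Let $\mathcal T$ be a family of non-empty proper subsets of $E$, and let $\mathcal P\neq\varnothing$ be the set of partitions of $E$ with classes in $\mathcal T$. Suppose that each member of $\mathcal P$ has at most $\Delta$ neighbours in $\mathcal P$, itself included. Then there is a set $X\subseteq\mathcal P$ with*
$$|X|\ge\frac{|\mathcal P|}{4n^2\Delta}$$
*and with the following property. For any sets $X\supseteq Y_1\supseteq\dots\supseteq Y_q$, there is a climbing energy whose minimum cut in $H_\pi$ at scale $j$ is $\pi$ for $\pi\in Y_j$, and $\{E\}$ for $\pi\in X\setminus Y_j$.*

**Proof.** *1/ Choice of $X$.* We may take $\Delta$ to be an integer. Define a separable energy $a$ by giving the sets of $\mathcal T$ independent uniform values in $\{1,\dots,2\Delta\}$, and all other sets the value $2\Delta n+1$. A partition of $E$ is in $\mathcal P$ exactly when $a(\pi)\le2\Delta n$.

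Call $\pi\in\mathcal P$ *isolated* if none of its other neighbours has the same value of $a$. Two distinct members of $\mathcal P$ have the same value with probability at most $1/(2\Delta)$, since one has a class that the other lacks. So each member is isolated with probability at least $1/2$. Fix $a$ such that at least half of $\mathcal P$ is isolated.

Let $c(\pi)$ be the number of classes of $\pi$. The pair $(c,a)$ takes at most $2\Delta n^2$ values on $\mathcal P$. Let $X$ be a largest set of isolated partitions with a common value $(c_0,a_0)$. It has the stated size.

*2/ The exchange condition.* Put
$$D_j=\{\pi\in\mathcal D_0(E):a(\pi)<a_0\}\cup Y_j.$$
Suppose that $D_j$ violates condition (c) of Theorem 4. Then it contains $\rho\sqcup\sigma$ and $\rho'\sqcup\sigma'$, but neither $\rho\sqcup\sigma'$ nor $\rho'\sqcup\sigma$. All four are partitions of $E$, and $\rho\ne\rho'$, $\sigma\ne\sigma'$. We have
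$$2a_0\ge a(\rho\sqcup\sigma)+a(\rho'\sqcup\sigma')=a(\rho\sqcup\sigma')+a(\rho'\sqcup\sigma)\ge2a_0,$$
so all four values equal $a_0$. Therefore $\rho\sqcup\sigma$ is in $Y_j$ and is isolated. But one of $\rho,\sigma$ covers at most $n/2$ points, so $\rho'\sqcup\sigma$ or $\rho\sqcup\sigma'$ is another neighbour with the same value. This is a contradiction.

*3/ The energy.* The energy $\omega_{D_j}$ of (2) is thus $h$-increasing. With $\varepsilon=1/(2B_{n+1})$, put
$$\omega^j(\pi)=c(\pi)+\varepsilon\,\omega_{D_j}(\pi)\quad(\pi\ne\{E\}),\qquad \omega^j(\{E\})=c_0-\varepsilon/2.$$
This energy is $h$-increasing by (i) and (ii) of Section 3.3. On a partition $\pi\neq\{E\}$ of $E$, it equals $c(\pi)-\varepsilon$ if $\pi\in D_j$, and $c(\pi)$ otherwise.

Apart from $\{E\}$, a cut with fewer classes always has lower energy. So, in any hierarchy, the single minimum cut of $H(S)$ for $S\ne E$ is $\{S\}$. At the summit, the only candidates are $\{E\}$ and the partition into the sons of $E$, and their energies differ. For $H_\pi$ with $\pi\in X$, the second candidate is $\pi$, and it wins exactly when $\pi\in Y_j$.

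Scale increasingness holds at $S\ne E$ because $\{S\}$ always wins. It holds at $E$ because $\omega^j(\{E\})$ is constant, while $\omega^j(\pi)$ does not decrease with $j$ for $\pi\in\mathcal D_0(E)$. ∎

Breaking the ties of an additive weight is a classical source of non-additive examples. It underlies Gabelman's games (see [9]) and the construction of [7]. The set $X$ is a code, obtained by a counting argument of Gilbert–Varshamov type [10].

### 5.3 The square root of the Bell number

**Theorem 8.** *The capacities $\kappa_{\rm cl}$ of the climbing energies and $\kappa_h$ of the $h$-increasing energies on $n\geq 2$ points satisfy*
$$\frac{\sqrt{B_n}}{2^{n+3}\,n^2}\ \le\ \kappa_{\rm cl}\ \le\ \kappa_h\ \le\ 2^{2n+1}\,(n\log_2n)\,\sqrt{B_n}.$$
*In particular, both are $n^{n/2+o(n)}$.*

**Proof.** The upper bound follows from Proposition 6, with $\beta\le\sqrt{B_n}$ and $\beta+1\le n^n$.

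For the lower bound, apply Proposition 7 to all non-empty proper subsets of $E$. Then $|\mathcal P|=B_n-1\ge B_n/2$. A neighbour of $\pi$ is specified by a set of at most $n/2$ points and a partition of that set, so we can take $\Delta=2^n\beta$. The $2^{|X|}$ choices of $Y_1$ give distinct rules. ∎

### 5.4 Small connected classes

The gap does not depend on large or scattered classes. Let $E$ be a rectangle of pixels tiled by $m$ squares of size $3\times3$. In each square, let $\mathcal T$ contain the top row together with any part of the middle row, and likewise for the bottom row. These $16m$ sets are connected and have at most six pixels.

Here $|\mathcal P|=8^m$. Neighbours differ in at most $m/2$ squares, so we can take $\Delta=2^m8^{m/2}$. Proposition 7 gives $|X|\ge2^{n/18}/(4n^2)$.

**Corollary 9.** *On this grid there is a $h$-increasing energy with single minimum cuts such that every separable or $\vee$-composed energy returns a different cut on a proportion at least $\frac12-o(1)$ of the hierarchies $H_\pi$, $\pi\in X$, as $m\to\infty$.*

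**Proof.** For a competing energy, let $b(T)$ be the energy of the temporary cut of $T\in\mathcal T$. It is the same in all the $H_\pi$ that contain $T$. The algorithm returns $\{E\}$ on $H_\pi$ exactly when the energy of $\{E\}$ is at most $\sum_{T\in\pi}b(T)$, resp. $\max_{T\in\pi}b(T)$. The set of $\pi\in X$ for which this happens takes at most $(|X|+1)^{16m+1}+2^{16m}=e^{O(m^2)}$ values.

Choose $Y_1\subseteq X$ uniformly at random. By Hoeffding's inequality, a given set agrees with $X\setminus Y_1$ on a proportion greater than $\frac12+\delta$ of $X$ with probability at most $e^{-2\delta^2|X|}$. Take $\delta=|X|^{-1/4}$ and apply the union bound. ∎

## 6 Strictly $h$-increasing energies

For the energy (2), a strict inequality may become an equality after concatenation. We now forbid this. The ties of an additive weight must then be broken in the same way in every context. We arrange that two tied words which differ already carry, on the positions where they differ, all the information used to break the tie.

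### 6.1 A weight on words

Let $m=3k-2$, and let $p\ge m$ be an odd prime. Let $C\subseteq C'\subseteq\mathbb F_p^m$ be the Reed–Solomon codes [10] formed by the values at $1,\dots,m$ of the polynomials of degree at most $k-1$ and at most $2k-2$, respectively. Words are multiplied coordinatewise. We use three facts:

- the product of two words of $C$ lies in $C'$;
- a non-zero word of $C$ has at most $k-1$ zeros;
- a non-zero word of $C'$ has at least $k$ non-zero coordinates.

By the second fact, distinct words of $C$ differ in at least $2k-1$ places. So at most one $z\in C$ differs from a given word $x$ in fewer than $k$ places. Put $\operatorname{dec}(x)=z$ if it exists, and $\operatorname{dec}(x)=*$ otherwise.

**Proposition 10.** *There are functions $\alpha_t:\mathbb F_p\to\mathbb Z_{\ge0}$ with $\alpha_t(0)=0$ such that $\alpha(x)=\sum_t\alpha_t(x_t)$ takes at most $m^{2m}$ values on $C$ and has the following property. If $x\ne x'$ and $\alpha(x)=\alpha(x')$, and if $y$ vanishes wherever $x$ and $x'$ differ, then $\operatorname{dec}(x+y)=\operatorname{dec}(x)$.*

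**Proof.** Choose at most $m$ linear forms $h$ with common kernel $C$, and at most $m$ linear forms $h'$ with common kernel $C'$. Let $[\,\cdot\,]$ denote the representative in $\{0,\dots,p-1\}$. The integers
$$\sum_t[h_tx_t],\qquad\sum_t[h'_tx_t^2]$$
are less than $mp$. Let $\alpha(x)$ be the number that has them as its digits in base $mp$. On $C$, each digit is a multiple of $p$, and so takes at most $m$ values.

Suppose that $\alpha(x)=\alpha(x')$ and $v=x'-x\ne0$, and let $U$ be the set where $v$ is non-zero. Then $v\in C$ and $2xv+v^2\in C'$, hence $xv\in C'$. We claim that, for $z\in C$,
$$\operatorname{dec}(x)=z\iff x=z\text{ on }U.\tag{5}$$
The right side implies the left because $U$ misses at most $k-1$ places. Conversely, if $\operatorname{dec}(x)=z$, then $(x-z)v$ is a word of $C'$ with fewer than $k$ non-zero coordinates. It is therefore zero, and $x=z$ on $U$.

The words $x+y$ and $x'+y$ also differ exactly on $U$, and they have equal values of $\alpha$. So (5) holds for $x+y$ too. As $x+y=x$ on $U$, the result follows. ∎

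The joint use of products and unique decoding at rate $1/3$ is familiar from secure computation [11].

### 6.2 From words to partitions

**Theorem 11.** *The strictly $h$-increasing energies with single minimum cuts have capacity at least $n^{n/3-o(n)}$.*

**Proof.** Let $n$ be large, let $b=\lfloor\log_2n\rfloor$, and let $m=3k-2$ be maximal with $m(b+1)\le n$. Choose disjoint layers $E_0=\{e_1,\dots,e_m\},E_1,\dots,E_b$ of $m$ points each. A *class of type $t$* consists of $e_t$ and one point from each of $E_1,\dots,E_b$, together with all the leftover points when $t=1$. There are $m^b$ classes of each type, and $(m!)^b$ partitions of $E$ into such classes.

Take a prime $p$ with $m^b\le p\le2m^b$, and label the classes of each type injectively by elements of $\mathbb F_p$. Any partial partition $\pi$ has at most one class of type $t$. Let $x(\pi)_t$ be the label of that class, or $0$ if there is none.

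The $(m!)^b$ partitions have distinct words. Some coset of $C$ contains a proportion at least $p^{k-m}$ of these words. After shifting the labels of each type by a constant, we may assume that this coset is $C$. By Proposition 10, there is then a set $X$ of these partitions whose words lie in $C$ and share one value $\alpha^*$ of $\alpha$, with
$$|X|\ge(m!)^b\,p^{k-m}\,m^{-2m}.$$
Since $m-k\le2m/3$, this gives
$$\ln|X|\ge bm(\ln m-1)-\tfrac23m(b\ln m+1)-2m\ln m=\left(\tfrac13-o(1)\right)n\ln n.$$

Given $Y\subseteq X$, put $F(x)=-\frac12$ if $\operatorname{dec}(x)$ is the word of a member of $Y$, and $F(x)=0$ otherwise. Let $s(\pi)$ count the singleton classes of $\pi$, take an integer $M>1+\max\alpha$, and put
$$\omega(\pi)=M\,s(\pi)+\alpha(x(\pi))+F(x(\pi)).$$
The first two terms form a separable energy with integer values. If it differs on $\pi_1$ and $\pi_2$, it decides both comparisons in (1). Otherwise $x(\pi_1)$ and $x(\pi_2)$ have the same value of $\alpha$, and there are two cases.

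- If the two words are equal, both comparisons are ties.
- If not, $x(\pi_0)$ vanishes at every $t$ where they differ, because $e_t$ then lies in the common support of $\pi_1$ and $\pi_2$. Since $x(\pi_i\sqcup\pi_0)=x(\pi_i)+x(\pi_0)$, Proposition 10 shows that concatenation changes neither value of $F$.

Hence $\omega$ is strictly $h$-increasing, and it stays so when we reset $\omega(\{E\})=\alpha^*-\frac14$.

Let $\pi\in X$. Every cut of $H_\pi$ other than $\pi$ and $\{E\}$ has a singleton class, and so has energy greater than $\alpha^*$. The energy of $\pi$ is $\alpha^*-\frac12$ if $\pi\in Y$, and $\alpha^*$ otherwise. The minimum cut is therefore $\pi$ exactly when $\pi\in Y$, and distinct sets $Y$ give distinct rules.

Finally, add a sufficiently small positive multiple of the energy $g$ of Section 3.3. This keeps all strict inequalities and the equivalence in (1), and it removes all ties. ∎

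## 7 Affine energies

Guigues' families have the form $\omega^\lambda=\omega_\mu+\lambda\omega_\partial$ with both terms separable. We keep the affine form and assume only $h$-increasingness. For a partial partition $\pi$, let $\pi^\circ$ be the partition of its support into singletons.

**Definition 12.** The two terms are *antagonistic* when $\omega_\mu(\pi)>\omega_\mu(\pi^\circ)$ and $\omega_\partial(\pi)<\omega_\partial(\pi^\circ)$ for all $\pi\ne\pi^\circ$. There is then a unique scale $\lambda(\pi)>0$ at which $\pi$ and $\pi^\circ$ have equal energy. The terms are *non-degenerate* when $\lambda(\{S\})\ne\lambda(\{T\})$ for all disjoint sets $S,T$ of at least two points each.

Both conditions hold, for instance, when $\omega_\mu$ is the quadratic error of a generic image and $\omega_\partial$ is the number of classes.

**Theorem 13.** *Let $\omega_\mu$ and $\omega_\partial$ be antagonistic and non-degenerate. If $\omega_\mu+\lambda\omega_\partial$ is $h$-increasing for every $\lambda>0$, then both terms coincide on $\mathcal D_0(E)$ with separable energies. Thus one affine separable family has the same minimum cuts, in every hierarchy and at every scale.*

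**Proof.** Put $\Phi=(\omega_\mu,\omega_\partial)$, and let $\Phi_0$ be its value on the partition of $E$ into singletons. For a partial partition $\pi$ without singleton classes, let $\bar\pi$ be its completion by singletons, and put $u(\pi)=\Phi(\bar\pi)-\Phi_0$.

Applying (1) in both directions shows that a tie persists under concatenation. So, for non-empty disjoint $\pi$ and $\sigma$ without singleton classes, both $u(\pi)$ and $u(\pi\sqcup\sigma)-u(\sigma)$ are orthogonal to $(1,\lambda(\pi))$. The vector
$$u(\pi\sqcup\sigma)-u(\pi)-u(\sigma)\tag{6}$$
is then orthogonal to $(1,\lambda(\pi))$, and by symmetry to $(1,\lambda(\sigma))$. It vanishes whenever $\lambda(\pi)\ne\lambda(\sigma)$.

We show that $u(\pi)=\sum_{T\in\pi}u(\{T\})$ by induction on the number of classes. If $\pi$ has at least two classes, write $\pi=\{S\}\sqcup\sigma$ with $\lambda(\{S\})$ maximal. By induction, $u(\sigma)=\sum_{T\in\sigma}u(\{T\})$. By antagonism, all these vectors have a negative second coordinate, so $\lambda(\sigma)$ is a weighted mean of the $\lambda(\{T\})$, $T\in\sigma$. Non-degeneracy gives $\lambda(\sigma)<\lambda(\{S\})$. Hence (6) vanishes for the pair $\{S\},\sigma$, which completes the induction.

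Give each singleton the value $\Phi_0/n$, and each larger set $S$ the value $u(\{S\})+|S|\Phi_0/n$. The two coordinates define the required separable energies. ∎

## 8 Conclusion

Measured in bits, $h$-increasingness leaves about the square root of the freedom of an arbitrary energy, which is far more than sums or suprema provide. This freedom cannot be seen on three hierarchies. It also disappears for antagonistic, non-degenerate affine families, where Guigues' separability is a consequence of $h$-increasingness at all scales.

Two points remain open. For strictly $h$-increasing energies, Theorems 8 and 11 place the capacity between $n^{n/3-o(n)}$ and $n^{n/2+o(n)}$, and we have not determined the exponent. Nor do we know how many hierarchies are needed to tell a $h$-increasing energy from all separable ones when its minimum cuts are required to be single.
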